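# How Many Dictionary Atoms Does Lossless Domain Alignment Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-adaptive filter decomposition gives each domain its own $K$ spatial atoms and shares the coefficients that mix channels. We ask how large $K$ must be if the features of two domains are to agree exactly while the image remains locally recoverable from them. For networks of constant width $C\ge3$ with generic shared coefficients, the answer is $\lceil C/2\rceil+1$. With fewer atoms, no depth and no atom size can align a shift other than a translation combined with a pixelwise map. With this many, any two lossless generators can be aligned using $3\times3$ atoms.

We also treat coefficients taken from a lossless one-directional source filter. In a wide layer, generically, the only lossless adaptations that retain spatial extent are affine relocations of the taps with gains in geometric progression. Both obstructions come from a new $abc$-type inequality for determinants.

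## 1 Introduction

Domain invariance alone is easy to achieve, since a network that outputs zero is invariant. Useful features must also retain their input. Information lost by a non-invertible representation contributes an unobservable term to bounds on the target risk [4], and some adaptation methods train a decoder to reconstruct the image [5].

Wang, Cheng, Sapiro and Qiu [1] obtain invariance by writing each filter as a combination of a few domain-specific atoms with shared coefficients. They identify two filter transforms that atoms can implement: linear maps of the filter values and spatial transforms. For images produced by convolutional generators whose filters differ by deformations of size $\varepsilon$, they prove that the features can be aligned up to $O(\varepsilon)$. Their proof is written for one channel, where the number of atoms plays no role.

In this paper we ask for alignment that is exact and loses nothing. The number of atoms then competes with the number of channels. Counting parameters does not reveal this, because depth and atom size supply arbitrarily many parameters. Our contributions are the following.

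- We prove a sharp threshold. With generic coefficients, lossless alignment of a spatially nontrivial shift is possible exactly when $C\le 2K-2$.
- We prove a converse to the list of transforms in [1]. For almost every lossless source filter with $K$ taps on a line and $C\ge2K+1$, those transforms, exponential windowing and collapse to one pixel are the only lossless adaptations.
- We bound from below the number of distinct zeros of a decomposed filter's determinant. For rational curves, this extends the Chen–Pacienza–Rousseau inequality [16, 17] to determinantal hypersurfaces, with the same constant.

## 2 Filter Decomposition for Lossless Learning

An image is a bounded map $\mathbb Z^2\to\mathbb R^C$. A finite filter is a $C\times C$ matrix $W=\sum_uW_uz^u$ over $\Lambda=\mathbb R[z_1^{\pm1},z_2^{\pm1}]$. We call it *lossless* if its inverse is a finite filter, or equivalently if $\det W$ is a monomial $cz^u$ with $c\ne0$.

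Coefficients $A=(A_0,\dots,A_{K-1})\in M_C(\mathbb R)^K$ and atoms $\psi\in\Lambda^K$ give the decomposed filter
$$A(\psi)=\sum_k\psi_kA_k .$$
Throughout, $C\ge3$, $K\ge2$, and $E_{ij}$ denotes a matrix unit.

### 2.1 A Toy Shift

Take a lossless filter and its rotation by $90^\circ$:
$$W_s=I+z_1E_{12},\qquad W_t=I+z_2E_{12}.\tag{1}$$
With $A=(I,E_{12})$, the atoms $(1,-z_1)$ and $(1,-z_2)$ invert them. So two atoms suffice when the coefficients are built for the shift.

After a generic perturbation of $A$, however,
$$\det A(\psi)=c\prod_{i=1}^C(\psi_0+\lambda_i\psi_1)$$
with distinct $\lambda_i\in\mathbb C$. If this is a monomial, so is every factor. Since $C\ge3$, both atoms must then sit on the same single pixel. For larger $K$ the determinant does not factor, and a different argument is needed.

### 2.2 Lossless Alignment

A CNN is a composition of layers $x\mapsto\sigma(W*x+b)$ with $b\in\mathbb R^C$. Latent images $h$ range over $\|h\|_\infty<1$.

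A CNN $\Phi$ is *lossless* if there is a finite window $\Omega\subset\mathbb Z^2$ such that $\Phi(h)|_\Omega$ determines $h(0)$. Thus some decoder with a finite receptive field recovers $h$. No regularity is required of the decoder.

Feature networks $F_s,F_t$ *losslessly align* generators $G_s,G_t$ if $F_s(G_s(h))=F_t(G_t(h))$ for all latent $h$, and this common map is lossless.

## 3 Provable Threshold and Rigidity

All proofs are in the appendices.

**Zeros of a single layer.** In one dimension, a nonzero root of $\det W$ gives an exponential wave that $W$ annihilates. Atoms can move these roots, but they cannot merge or remove many of them.

**Theorem 1.** *For almost every $A\in M_C(\mathbb R)^K$ the following holds. Let $\psi\in\mathbb C[z]^K$ have no common root and maximal degree $e\ge1$, and suppose $\det A(\psi)\neq0$. Then $\det A(\psi)$, regarded as a binary form of degree $Ce$, has at least*
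$$(C-2K+2)\,e+2$$
*distinct zeros in $\mathbb C\cup\{\infty\}$.*

The exceptional set does not depend on $\psi$, so the atoms may be chosen after seeing $A$.

**The threshold for deep networks.** We use a generative model of the kind considered in [1], under these assumptions.

- **(A1)** All layers have $C$ channels and stride one, and $\sigma(y)=\max(y,\alpha y)$ with $0<\alpha<1$.
- **(A2)** The images are $X_s=G_s(h)$ and $X_t=G_t(h)$, where $G_s,G_t$ are arbitrary lossless CNNs.
- **(A3)** The tensors $A^{(1)},A^{(2)},\dots$ are i.i.d. with an everywhere positive density. Layer $l$ of both feature networks uses $A^{(l)}$. The common depth, and the atoms and biases of each domain, are free.

**Theorem 2.** *Under (A1)–(A3), with probability one the following holds for all generators simultaneously.*

*(i) If $C\ge2K-1$ and the generators can be losslessly aligned, then there are a bijection $\phi$ of $\mathbb R^C$ and $u_0\in\mathbb Z^2$ such that $X_t(u)=\phi(X_s(u+u_0))$ for all $h$ and $u$.*

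*(ii) If $C\le2K-2$, the generators can be losslessly aligned at some finite depth with $3\times3$ atoms. The biases of the feature networks can also be shared if, layer by layer, the generators have the same biases and the same tap sums $\sum_uW_u$.*

Part (i) needs only that each $A^{(l)}$ has a density. It therefore applies to any trained coefficients after an arbitrarily small Gaussian perturbation.

**Coefficients from a lossless source.** Training on the source domain might place $A$ in the exceptional set. Suppose it does: let $\mathcal V_m$ be the set of real tensors whose source filter
$$W_s(\zeta)=\sum_{k=0}^{K-1}A_k\zeta^k$$
has determinant a nonzero multiple of $\zeta^m$. On $\mathcal V_m$, "almost every" refers to Hausdorff measure of top dimension.

**Theorem 3.** *Let $C\ge2K+1$ and $0<m<C(K-1)$. For almost every $A\in\mathcal V_m$ and every $\psi\in\Lambda^K$ whose joint support contains at least two pixels, $A(\psi)$ is lossless if and only if*
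$$\psi_k=\lambda\mu^kz^{u+kv}\qquad(0\le k<K)$$
*for some nonzero reals $\lambda,\mu$ and some $u,v\in\mathbb Z^2$.*

Here $\lambda$ is a linear map of filter values and $k\mapsto u+kv$ is a spatial transform, as in [1]. The window $\mu^k$ is the only further freedom.

## 4 Examples

**Rotation.** Let the generators be single layers with the filters (1) and equal biases. A pixel of $X_s$ depends on one row of $h$, while a pixel of $X_t$ depends on two. The conclusion of Theorem 2(i) therefore fails. The tap sums agree, so atoms alone align this pair losslessly if and only if $K\ge\lceil C/2\rceil+1$.

**Common widths.** With $K=6$, the value used for VGG-16 in [1], the obstruction begins at $C=11$.

| Width $C$ | 3 | 12 | 64 | 512 |
|---|---|---|---|---|
| Atoms needed | 3 | 7 | 33 | 257 |

**Three-tap filters.** Take $K=3$, $C\ge7$ and $3\times3$ target atoms in Theorem 3. Unless they collapse to one pixel, the three taps must lie in order along a row, column or diagonal. A rotation that spreads a tap over several pixels by interpolation is not lossless.

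## 5 Related Work

Filter decomposition over atoms was developed in [2], applied across domains in [1], and used for fine-tuning with frozen coefficients in [3]. Expressivity results for tuning few parameters, such as [6], reproduce a target network inside a larger random one. Products of constant matrices from generic subspaces are studied in [7]. Theorem 2 concerns equal width, where spatial extent creates an obstruction that depth cannot remove.

In filter bank theory, [8, 9] determine when a generic filter has a finite inverse. We ask whether any filter, of any size, in a generic coefficient subspace has one. That changes of variables preserve perfect reconstruction is classical [10], and Theorem 3 is a converse. Our positive result uses Suslin's theorem [11]; see [12] for the algebraic treatment of filter banks.

The closest mathematical results are those of Chen [16] and Pacienza and Rousseau [17], refined in [18]. They prove the inequality of Theorem 1, in every genus, for a very general hypersurface of degree $C$ in $\mathbb P^{K-1}$. This covers $K\le3$, where a general form is a determinant. For $K\ge4$ and $C\ge2K-1$, determinants lie in a proper subvariety of the space of forms, and for $K\ge5$ they define singular hypersurfaces [20]. Those results therefore do not apply.

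We borrow the variational method of Clemens, Ein and Voisin [13–15], in a Wronskian form resembling the Mason–Stothers argument. The additional steps control zeros of arbitrary corank and allow constrained variations of the coefficients. Theorem 2(ii) uses a real determinantal version of Zaidenberg's lines meeting a hypersurface in two points [19].

## 6 Conclusion

At constant width and with generic coefficients, lossless alignment needs $\lceil C/2\rceil+1$ atoms, and that many suffice. The obstruction concerns exact local recovery. It does not cover widening layers, approximate recovery, or classifiers that discard information. We obtain no useful depth bound in Theorem 2(ii). We do not know whether the width $2K+1$ in Theorem 3 is optimal, or how that theorem extends to two-dimensional source filters.

## A Zeros of a Single Decomposed Filter

Here coefficients are complex. Put $R=\mathbb C[z]$ and $M=M_C(R)$. Dimensions are over $\mathbb C$. The degree of a rational function is its order of growth at infinity, and the degree of a vector is the largest degree of an entry. The codimension of a full-rank submodule of a free $R$-module is the degree of the determinant of a basis.

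Call $\psi\in R^K$ *normalized* if it has no common root, has degree $e\ge1$, and $W=A(\psi)$ satisfies $\deg\det W=Ce$. Write $\psi_\infty$ for its coefficient of $z^e$, so that $A(\psi_\infty)$ is invertible. With $W'=dW/dz$, define
$$\mathcal L=MW+WM+RW'.$$
A *lift* of a tensor $B$ is a vector $\eta\in R^K$ of degree at most $e$ such that $B(\psi)+A(\eta)\in\mathcal L$.

**Lemma 1.** *Let $\psi$ be normalized, and let $\det W$ have $\nu$ distinct roots. Let $U$ be a linear space of tensors, each having a lift, and let $\mathcal G\subset M$ be the $R$-span of $\{B(\psi):B\in U\}$. Assume:*

*(a) $(XA_k)_k\in U$ for every traceless $X\in M_C(\mathbb C)$;*

*(b) the kernel of the evaluation map $U\otimes\mathbb C(z)\to M_C(\mathbb C(z))$, $B\mapsto B(\psi)$, is spanned by elements $\sum_jf_jB_j$ with $B_j\in U$ and polynomials $f_j$ of degree at most $e$;*

*(c) $\kappa=\dim M/\mathcal G$ is finite, and $B\mapsto B(\psi_\infty)$ maps $U$ onto $M_C(\mathbb C)$.*

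*Then $\nu\ge(C-2K+2)e+2-\kappa$.*

*Proof.* **Step 1: the codimension of $\mathcal L$.** Localize at a root $p$ and take the Smith form $W=PDQ$, where $D=\operatorname{diag}((z-p)^{a_i})$. Then $MW+WM=P(MD+DM)Q$ has local codimension
$$\sum_{i,j}\min(a_i,a_j)\ge\sum_ia_i=\operatorname{ord}_p\det W.$$
Differentiating $PDQ$ shows that $(z-p)W'\in MW+WM$ locally. Adding $W'$ thus lowers the local codimension by at most one. Summing over the roots gives $\dim M/\mathcal L\ge Ce-\nu$.

**Step 2: a Wronskian.** The module $\mathcal T=\{\eta\in R^K:A(\eta)\in\mathcal L\}$ contains $\psi$ and $\psi'$. These are independent over $\mathbb C(z)$, since $\psi$ is nonconstant and has no common root. Also $\deg(\psi\wedge\psi')\le2e-2$.

Let $\mathcal N\subset\mathbb C(z)^K$ be the span of the elements of $\mathcal T$ of degree at most $2e$. Choose a basis $\xi_1=\psi,\ \xi_2=\psi',\dots,\xi_r$ from those elements, and put $\omega=\xi_1\wedge\dots\wedge\xi_r$. Then
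$$\deg\omega\le(2r-2)e-2.\tag{2}$$

Write $\omega=\delta\omega_0$, where $\delta\in R$ and $\omega_0$ is the wedge of an $R$-basis of $\mathcal N_R=\mathcal N\cap R^K$. The $\xi_i$ generate a submodule of codimension $\deg\delta$ in $\mathcal N_R$, and $A$ maps them into $\mathcal L$. So the image of $\mathcal N_R$ in $M/\mathcal L$ has dimension at most $\deg\delta$. By Step 1, every submodule $\mathcal G'\subset A(\mathcal N_R)+\mathcal L$ satisfies
$$Ce-\nu\le\deg\delta+\dim M/\mathcal G'.\tag{3}$$

**Step 3: the lifts modulo $\mathcal N$.** Two lifts of the same tensor differ by an element of $\mathcal N$. Taking lifts therefore defines a linear map $U\to\mathbb C(z)^K/\mathcal N$, which we extend to $U\otimes\mathbb C(z)$.

Suppose $\sum f_jB_j(\psi)=0$ with $\deg f_j\le e$, and let $\eta_j$ lift $B_j$. Then $\sum f_j\eta_j$ lies in $\mathcal T$ and has degree at most $2e$, so it lies in $\mathcal N$. By (b), our map factors through evaluation, which is onto by (c).

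For traceless $X$, the tensor $XA$ has the lift $0$. By (a), the induced map on $M_C(\mathbb C(z))$ therefore vanishes on the kernel of
$$\tau(E)=\operatorname{tr}(EW^{-1}).$$
Hence there is $v\in\mathbb C(z)^K$ such that every $E\in\mathcal G$ has some $\eta_E\in R^K$ with
$$E+A(\eta_E)\in\mathcal L,\qquad \eta_E\equiv\tau(E)v\pmod{\mathcal N}.\tag{4}$$
When $E=B(\psi)$, we may take $\eta_E$ to be a lift of $B$.

**Step 4: two cases.** If $v\in\mathcal N$, then (4) allows $\mathcal G'=\mathcal G$ in (3). With (2) and $r\le K$, this proves the lemma.

Suppose $v\notin\mathcal N$, so that $r\le K-1$. The fractional ideal $\tau(\mathcal G)$ is principal, say generated by $\rho=\tau(E_1)\neq0$ with $E_1\in\mathcal G$. Then $\mathcal G=\mathcal G_0\oplus RE_1$, where $\mathcal G_0=\mathcal G\cap\ker\tau$.

By (4), and since $W\in\mathcal L$, we may take $\mathcal G'=\mathcal G_0\oplus RW$ in (3). As $\tau(W)=C$, replacing $E_1$ by $W$ multiplies the determinant of a basis by $C/\rho$. Thus $\dim M/\mathcal G'=\kappa-\deg\rho$.

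By (c), some $B\in U$ has $B(\psi_\infty)=A(\psi_\infty)$, so $\tau(B(\psi))$ has degree zero. Wedging its lift with $\omega_0$ and using (4) gives
$$\deg(\omega_0\wedge v)\le\deg\omega_0+e.$$
Also $\rho\,\omega_0\wedge v=\omega_0\wedge\eta_{E_1}$ is a nonzero polynomial vector. Therefore $-\deg\rho\le\deg\omega_0+e$. Now (3) and (2) give
$$Ce-\nu-\kappa\le\deg\delta-\deg\rho\le\deg\omega+e\le(2K-3)e-2,$$
which is stronger than required. ∎

The next lemma supplies the lifts.

**Lemma 2.** *Let $\mathcal U\subset M_C(\mathbb C)^K$ be a smooth irreducible locally closed subvariety. For $A$ outside a countable union of proper subvarieties of $\mathcal U$, and for every normalized $\psi$, every $B\in T_A\mathcal U$ has a lift.*

*Proof.* Fix $e$, $\nu$, and $\nu$ lists of Smith exponents with total sum $Ce$. There are countably many such choices. Put $S=\mathbb C[t]/(t^{Ce+1})$. The $i$-th list defines an orbit $O_i\subset M_C(S)$ under left and right multiplication by $GL_C(S)$. This orbit is smooth and locally closed, with tangent space $M_C(S)V+VM_C(S)$ at $V$.

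Consider the tuples $(A,\psi,p_1,\dots,p_\nu)$ with $A\in\mathcal U$, $\deg\psi\le e$, distinct $p_i\in\mathbb C$, and $A(\psi)(p_i+t)\in O_i$ for all $i$. Partition this locally closed set into finitely many smooth varieties. By the algebraic Sard theorem [21, III.10.6], the critical values of their projections to $\mathcal U$ lie in a proper subvariety. Discard these subvarieties for all choices of the data.

Let $A$ be a remaining tensor and let $\psi$ be normalized. Together with the roots of $\det W$, they form one of our tuples. Every $B\in T_A\mathcal U$ extends to a tangent vector $(B,\eta,\dot p_1,\dots,\dot p_\nu)$ at that tuple. Differentiating the map to $O_i$ gives
$$B(\psi)+A(\eta)+\dot p_iW'\in MW+WM\pmod{(z-p_i)^{Ce+1}}.$$
Locally at $p_i$ we have $(z-p_i)^{Ce+1}M\subset MW$, so $B(\psi)+A(\eta)$ lies in $\mathcal L$ there. At all other points $W$ is invertible and this is automatic. Membership in a submodule is a local condition, so $\eta$ is a lift. ∎

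*Proof of Theorem 1.* Apply Lemma 2 with $\mathcal U=U=M_C(\mathbb C)^K$. The real points of the exceptional set have measure zero. Regard the entries of $\psi$ as binary forms of degree $e$, and change coordinates on $\mathbb P^1$ so that $\infty$ is not a zero of the determinant. Then $\psi$ is normalized.

Condition (a) is clear. Condition (b) holds because the relations among the $\psi_k$ are spanned by the relations $\psi_j\cdot\psi_k-\psi_k\cdot\psi_j=0$. The $\psi_k$ generate the unit ideal and $\psi_\infty\ne0$, so (c) holds with $\kappa=0$. Lemma 1 gives the bound. ∎

## B Alignment by Deep Networks

**Lemma 3.** *Under (A1), a CNN is lossless if and only if each of its filters is lossless.*

*Proof.* If the filters are lossless, invert the layers one at a time.

Conversely, a lossless CNN $\Phi$ is injective on constant latent images. Choose an open ball of constants on which every preactivation is an affine map into $\mathbb R^C$. These maps are injective, hence invertible. So the ball contains a constant $h_0$ at which no preactivation coordinate vanishes. For small $\|y\|_\infty$,
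$$\Phi(h_0+y)=\Phi(h_0)+T*y,\qquad T=D_LW_L\cdots D_1W_1,$$
with constant diagonal matrices $D_l$.

By losslessness and scaling, $(T*y)|_\Omega=0$ implies $y(0)=0$. Thus $y(0)$ is a linear function of $(T*y)|_\Omega$, which says that $T$ has a left inverse over $\Lambda$. So $\det T$ is a unit, and therefore so is each $\det W_l$. ∎

*Proof of Theorem 2(i).* Almost surely, every $A^{(l)}$ satisfies Theorem 1. By Lemma 3, every filter $A^{(l)}(\psi)$ in a lossless alignment has monomial determinant.

Suppose the joint support of $\psi$ contains two pixels. Substitute $(z_1,z_2)=(z,z^j)$, with $j$ so large that the support points stay distinct. Multiply by a power of $z$ to obtain polynomials that do not all vanish at $0$. Their maximal degree $e$ is at least one. They have no other common root, because the determinant is a monomial. This determinant has at most two zeros on $\mathbb P^1$, while Theorem 1 gives at least $e+2$, a contradiction.

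So every layer is a translation followed by a pixelwise bijection. The same is then true of $F_s$, $F_t$ and $F_t^{-1}F_s$. ∎

For part (ii), a *block* is a finite sequence of coefficient tensors. It *realizes* a filter $T$ if its decomposed filters compose to $T$ for some real $3\times3$ atoms. A set of filters is *robust* if there is a nonempty open set of blocks, of one length, each of which realizes every member. Subsets and products of robust sets are robust.

**Lemma 4.** *If $3\le C\le2K-2$, then $T\cdot GL_C(\mathbb R)$ is robust for every lossless $T$.*

*Proof.* **Step 1: every $P\in GL_C(\mathbb R)$ has a robust neighborhood.** For each pair $(i,j)$, take a layer with $A_0=I$, $A_1=E_{ij}$ and constant atoms $(1,t_{ij},0,\dots)$. Add a layer with $A_0=P$ and atoms $(1,0,\dots)$. The product $P\prod(I+t_{ij}E_{ij})$ has invertible differential at $t=0$. Apply the implicit function theorem, with the block and the target matrix as parameters.

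**Step 2: one robust spatial family.** Let $Y=\operatorname{diag}(1,J)$, where $J$ is the upper nilpotent Jordan block of size $C-1$. Put
$$H(w)=I+(w-1)Y,\qquad \mathcal M=\{cz^u:c\in\mathbb R\setminus\{0\},\ u\in\{-1,0,1\}^2\}.$$
Then $\det H(w)=w$. We claim that $H(\mathcal M)$ is robust.

Start from the tensor
$$A_0=I,\quad A_1=Y,\quad A_k=E_{2+j_k,\,2}\ \ (k\ge2),\qquad j_k=\min(2k-2,\,C-2).$$
For $x,y\in\mathbb R^K$ let $\tilde Y=A(x)^{-1}A(y)$. We show that $(x,y)\mapsto(\operatorname{tr}\tilde Y^j)_{j=1}^C$ is a submersion at $x=(1,0,0,\dots)$, $y=(0,1,0,\dots)$.

At this point the variation of $\tilde Y$ is $A(\dot y)-A(\dot x)Y$. If the differential were not onto, some nonzero polynomial $f(\lambda)=\sum_{j<C}f_j\lambda^j$ would satisfy
$$\operatorname{tr}(f(Y)A_k)=\operatorname{tr}(Yf(Y)A_k)=0\quad\text{for all }k.$$
The cases $k=0,1$ give $f(1)=f_0=0$. Each $k\ge2$ gives $f_{j_k}=f_{j_k-1}=0$. Since $2K-4\ge C-2$, these indices cover $1,\dots,C-2$. Hence $f=0$, a contradiction.

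For every nearby tensor we can therefore choose nearby $x,y$ so that $\tilde Y$ has the characteristic polynomial of $Y$. Let $a$ be a cyclic vector of $Y$. The matrix $Q$ sending $Y^ja$ to $\tilde Y^ja$ for $0\le j<C$ is close to $I$, and $\tilde Y=QYQ^{-1}$ by Cayley–Hamilton. The atoms $x+(w-1)y$ then give the filter
$$A(x)\,Q\,H(w)\,Q^{-1}.$$
The constant factors on either side of $H(w)$ are close to $I$, so blocks from Step 1 cancel them. This proves the claim.

**Step 3: inverses.** Let $\Gamma(g)=\prod_SSgS$, where $S$ runs over the diagonal sign matrices in a fixed order starting with $I$. Suppose $g=\operatorname{diag}(g_0,g_1)$, where $g_0$ is a scalar and $g_1$ is upper unitriangular with its first $j-1$ superdiagonals zero. In the product, the $j$-th superdiagonals add and their signs cancel. So $\Gamma(g)$ has the same form with one more zero superdiagonal.

Iterating from $H(w)$ yields $H(w)V(w)=\operatorname{diag}(w^n,1,\dots,1)$ for some $n$, where $V(w)$ is a fixed word in $H(w)$ and sign matrices. Thus
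$$H(w)^{-1}=V(w)H(w^{-1})V(w^{-1}),$$
and these inverses form a robust set.

**Step 4: generation.** We have
$$H(w)(I+E_{1C})H(w)^{-1}=I+wE_{1C}.$$
Conjugating by permutations shows that $I+\mathcal ME_{ij}$ is robust for each $i\ne j$. So is $I+\mathbb RE_{ij}$, by taking products of two factors. By Gaussian elimination, $GL_C(\mathbb R)$ is the product of $\{H(c):c\neq0\}$ and a fixed finite list of these subgroups. Hence $GL_C(\mathbb R)$ is robust.

For distinct $i,j,k$, the commutator of $I+fE_{ij}$ and $I+gE_{jk}$ is $I+fgE_{ik}$. Commutators and products therefore show that each single matrix $I+fE_{ij}$, with $f\in\Lambda$ and $i\neq j$, is robust. Suslin's theorem [11, §7] states that these matrices generate $SL_C(\Lambda)$ when $C\ge3$. Finally, every monomial is the determinant of a product of matrices in $H(\mathcal M)$. So $\{T\}$ is robust, and so is $T\cdot GL_C(\mathbb R)$. ∎

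*Proof of Theorem 2(ii).* Almost surely, every $A_0^{(l)}$ is invertible and every nonempty open set of blocks occurs infinitely often. The latter follows from independence of disjoint windows, applied to a countable base of open sets.

Given a lossless $T$ and a starting layer, use the atoms $(1,0,\dots,0)$ until a block from Lemma 4 appears. That block can cancel the accumulated constant matrix, so the whole run of layers realizes $T$.

On any bounded set of inputs, the run can compute $y\mapsto\sigma(T*y+c)$ for any $c\in\mathbb R^C$. Indeed, choose every bias except the last so large that the corresponding preactivations are positive. The last preactivation is then $T*y$ plus a constant, which the last bias sets to $c$.

Fix either generator $G$. Since $\sigma^{-1}(y)=-\alpha^{-1}\sigma(-y)$, Lemma 3 shows that $X\mapsto\sigma(G^{-1}(X)+\mathbf 1)$ is a composition of maps of the above form. Concatenating runs gives a feature network with output $h+\mathbf 1$, whose entries are positive. To equalize the two depths, append to each network a run with $T=I$ and $c=0$, both ending at the same block. This is a lossless alignment.

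Now suppose the generators have equal biases and tap sums. Corresponding stages $\sigma(T_s*y+c)$ and $\sigma(T_t*y+c)$ then have the same $c$ and the same value $P=T_s(1,1)=T_t(1,1)$. Use a run realizing $P^{-1}T_s$, followed by a run realizing $T_t$.

In the target domain, replace the atoms of the first run by their values at $(1,1)$. In the source domain, do this to the second run. The composed filters are $T_t$ and $T_s$ respectively. In every layer the two domains now act identically on constant images. Treating the two runs as one, a single choice of biases therefore serves both. ∎

## C Rigidity of a Lossless Source Filter

Put $d=K-1$ and $n=(C-1)d$. Let $\mathcal P_j$ be the space of complex polynomials in $\zeta$ of degree at most $j$, also viewed as binary forms. Let $\mathcal V_m^{\mathbb C}$ be the complex version of $\mathcal V_m$. Call $A$ *full* if the map
$$\pi:M_C(\mathbb C)\to\mathcal P_n,\qquad \pi(E)=\operatorname{tr}(E\operatorname{adj}W_s(\zeta))$$
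is onto. This is a Zariski-open condition. The differential of $A\mapsto\det W_s$ is $B\mapsto\sum_k\zeta^k\pi(B_k)$, and it maps onto $\mathcal P_{Cd}$ when $A$ is full.

**Lemma 5.** *If $C\ge K$, then $\mathcal V_m^{\mathbb C}$ is irreducible and contains a real full tensor.*

*Proof.* **Irreducibility.** We use the standard tower of elementary modifications. A point of $\mathcal V_m^{\mathbb C}$ is an injection $\mathcal O^C\to\mathcal O(d)^C$ on $\mathbb P^1$ whose cokernel has length $m$ at $0$ and $Cd-m$ at $\infty$. Its image is reached from $\mathcal O(d)^C$ by passing to a subsheaf of colength one $m$ times at $0$ and $Cd-m$ times at $\infty$.

Such chains form a tower of $\mathbb P^{C-1}$-bundles. Triviality of the last sheaf is an open condition, and its trivializations form a $GL_C$-bundle. This gives an irreducible variety mapping onto $\mathcal V_m^{\mathbb C}$.

**A real full tensor.** Let $N$ be the upper nilpotent Jordan block of size $C$, and let $W^0=I-\zeta^dN$. Its inverse is $\sum_{j<C}\zeta^{jd}N^j$. Since $\sum_{j<C}\zeta^{jd}\mathcal P_d=\mathcal P_{Cd}$, the determinant is a submersion at $W^0$. Put $X_i=E_{i+1,1}$ for $1\le i<d$. The direction
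$$-\sum_i\zeta^i[X_i,N]$$
is tangent to $\{\det=1\}$, because $\operatorname{tr}(N^j[X_i,N])=0$. Let $W^\epsilon$ be a smooth real curve in that manifold with this tangent at $W^0$.

Differentiate the inverse, using $\sum_{a+b=j-1}N^a[X_i,N]N^b=[X_i,N^j]$. The $n+1$ coefficients of $(W^\epsilon)^{-1}=\operatorname{adj}W^\epsilon$ are
$$N^j+O(\epsilon)\ \text{ at }\zeta^{jd}\quad(0\le j<C),$$
$$\epsilon[X_i,N^j]+O(\epsilon^2)\ \text{ at }\zeta^{(j-1)d+i}\quad(1\le j<C,\ 1\le i<d).$$

The matrices $N^j$ and $[X_i,N^j]$ are linearly independent. Indeed, outside the first column $[X_i,N^j]$ equals $E_{i+1,j+1}$. In a linear relation, the first row eliminates the $N^j$ with $j\ge1$. The entry $(C,C)$ then eliminates $I$, as $C>d$. What remains outside the first column consists of distinct matrix units. So $W^\epsilon$ is full for small $\epsilon\ne0$.

The determinant is a submersion at $W^\epsilon$. For small $\beta\ne0$, some real full tensor therefore has determinant $(1-\beta\zeta)^m(1+\beta\zeta)^{Cd-m}$. A real change of coordinates on $\mathbb P^1$ moves the two roots to $0$ and $\infty$ and preserves fullness. ∎

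*Proof of Theorem 3.* The listed atoms give $\lambda z^uW_s(\mu z^v)$, which is lossless.

For the converse, let $\mathcal U$ be the set of full tensors in $\mathcal V_m^{\mathbb C}$. It is smooth, and by Lemma 5 it is irreducible, dense, and has real points. Its real points thus form a manifold of real dimension $\dim_{\mathbb C}\mathcal U$, while the real points of any proper subvariety have smaller dimension. So almost every $A\in\mathcal V_m$ is full and satisfies Lemma 2. Fix such an $A$, and let $A(\psi)$ be lossless with at least two pixels in the support of $\psi$.

We claim that
$$q_{ab}=\psi_a\psi_{b+1}-\psi_{a+1}\psi_b=0\qquad(0\le a,b<d).\tag{5}$$
Suppose instead that $q=q_{ab}\neq0$ for some $a,b$. Reduce to one variable as in the proof of Theorem 2(i), keeping $q\ne0$. Change coordinates so that $\psi$ is normalized and $\deg q=2e$. Then $\nu\le2$. We apply Lemma 1 to
$$U=\Big\{B:\sum_k\zeta^k\pi(B_k)=0\Big\}\subset T_A\mathcal U.$$

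**Condition (a)** holds because $\operatorname{tr}(XW_s\operatorname{adj}W_s)=\operatorname{tr}X\cdot\det W_s$.

For the other conditions, choose a section of $\pi$ and write $M_C(\mathbb C)=\ker\pi\oplus\mathcal P_n$. Then
$$U=(\ker\pi)^K\oplus U',\qquad U'=\Big\{(f_k)\in\mathcal P_n^K:\sum_k\zeta^kf_k=0\Big\},$$
and evaluation respects these splittings. The first summand is handled as in the proof of Theorem 1 and contributes nothing to $\kappa$.

The formula $f_k=\zeta g_k-g_{k-1}$, with $g_{-1}=g_d=0$, defines an injection $\mathcal P_{n-1}^d\to U'$. Both spaces have dimension $dn$, so it is an isomorphism. In these coordinates, evaluation is
$$(g_i)_{i<d}\longmapsto\sum_iD_ig_i,\qquad D_i=\psi_i\zeta-\psi_{i+1}.\tag{6}$$
Since $q\ne0$, the linear forms $D_a,D_b$ are a basis of $\mathcal P_1$ over $\mathbb C(z)$.

**Condition (b).** For $g\in\mathcal P_{n-2}$, the vector with $g_i=D_jg$, $g_j=-D_ig$ and all other entries zero lies in the kernel of (6). It has degree at most $e$ in $z$.

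These vectors span the kernel over $\mathbb C(z)$. Over that field $\mathcal P_{n-1}=D_a\mathcal P_{n-2}+D_b\mathcal P_{n-2}$, so they reduce any relation to one of the form $D_ag_a+D_bg_b=0$. As $D_a,D_b$ are coprime binary forms, such a relation is $(g_a,g_b)=(D_bg,-D_ag)$.

**Condition (c).** At each $p\in\mathbb C$ some $D_i$ is nonzero, because $\psi(p)\ne0$. So (6) has corank at most one at $p$, and its cokernel over $R$ is locally cyclic. The identities
$$\psi_aD_b-\psi_bD_a=-q,\qquad \psi_{a+1}D_b-\psi_{b+1}D_a=-q\zeta$$
show that $q$ annihilates this cokernel. Hence $\kappa\le\deg q=2e$. Because $\deg q=2e$, the coefficients of $z^e$ in $D_a,D_b$ are a basis of $\mathcal P_1$. So evaluation at $\psi_\infty$ is onto.

Lemma 1 now gives $\nu\ge(C-2K)e+2\ge3$, a contradiction. This proves (5).

The equations (5) define the rational normal curve. Since $\Lambda$ has unique factorization, $\psi_k=\gamma f^{d-k}g^k$ for some $\gamma,f,g\in\Lambda$ with $f,g$ coprime. Therefore
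$$\det A(\psi)=c\,\gamma^Cf^{Cd-m}g^m$$
with $c\neq0$. This is a unit of $\Lambda$ and all three exponents are positive, so $\gamma$, $f$ and $g$ are monomials. Writing $\gamma f^d=\lambda z^u$ and $g/f=\mu z^v$ completes the proof. ∎
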